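# Deciding Presburger logic with one-sided mixing and unguarded counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Lu, Perry and Tan proved that finite satisfiability is decidable for guarded two-variable logic with local and global Presburger quantifiers, as long as no inequality mixes the two. Their procedure is non-elementary, and they ask for a logic that also contains two-variable logic with ultimately periodic counting.

We give such a logic. It also allows local and global counts to be mixed in one direction. It counts tuples in relations of any arity, provided that each count has at most one free variable and its non-unary atoms use all of its variables. The main restriction concerns upper bounds. A count may be bounded above by other counts only if it is guarded, and by a constant only if it is guarded or monotone in the guard relations.

We show that finite satisfiability for this logic is 2NEXP-complete, and that every format of local two-variable inequalities that violates the restriction leads to undecidability. As a corollary, satisfiability is decidable for truncated-ReLU graph neural networks that mix aggregation and readout, under a sign condition on the readout weights.

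## 1 Introduction

Two lines of work add counting to two-variable logic over finite structures. The first keeps unguarded quantification and limits the arithmetic. In $\mathsf C^2$ a count is compared with a constant [16], and in its extension $\mathsf C^2_{\mathrm{up}}$ a count is tested for membership in an ultimately periodic set [5]. The second line keeps linear arithmetic and limits what is counted. The guarded logic $\mathsf{GP}^2$ compares numbers of neighbors of an element [4], and is EXP-complete [7]. Benedikt, Lu, Perry and Tan [6] added comparisons between cardinalities of definable sets. They proved the resulting logic $\mathsf{GandLP}^2$ decidable over loop-free structures, with a tower bound, and asked for a logic subsuming both lines.

The obvious extensions are undecidable. This holds for unguarded two-variable logic with local Presburger quantifiers [4]. It holds for inequalities that mix local and global counts when relations can be followed in both directions [1], although the outgoing-only case is decidable [1, 6]. In higher arity, the uniform one-dimensional fragment is decidable [14], but ordinary counting quantifiers make it undecidable [15].

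Our main contribution is a decidable logic, $\mathsf{MixP}$, that extends $\mathsf{GandLP}^2$ in all three directions.

- It contains $\mathsf C^2_{\mathrm{up}}$, which answers the question of [6].
- It allows mixed inequalities in which the unguarded counts are on the larger side.
- It allows self-loops, and it counts tuples in relations of any arity, subject to the uniformity condition of [14] in a strong form.

Satisfiability is 2NEXP-complete. In particular, the tower bound for $\mathsf{GandLP}^2$ drops to 2NEXP. The lower bound rests on Cantone's recent theorem on prequadratic Diophantine systems [10]. We also classify the formats of local two-variable inequalities: those allowed in $\mathsf{MixP}$ are exactly those that can be added to $\mathsf{GandLP}^2$ without losing decidability.

The result applies to graph neural networks (GNNs) with truncated ReLU activations. Their satisfiability problem is undecidable if layers mix local aggregation with global readout [8], and decidable if no layer does [6]. We obtain decidability for networks that mix the two, when the readout weights have suitable signs.

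The proof builds on several earlier ideas. Splitting an element into a base and periods comes from [4, 6]. Kernels, villages and edge swapping are used in [6], whose terminology we borrow. Fixing the small quantities and pumping the others goes back to the treatment of prequadratic systems in [12]. We use the Steinitz lemma as in [11], and a balancing argument of the kind used for factorizations and detachments of hypergraphs [2, 3].

Two further steps make the extension possible. The first repairs the constraints of the kings one at a time, at a cost polynomial in their number for a fixed sentence. The second completes a sparse structure to a dense one without disturbing any inequality or congruence.

## 2 Presburger logic with one-sided mixing, GNNs, and our main results

A vocabulary is a finite set of relation symbols of positive arities, some of which are designated as *guards*. It is part of the input. Structures are finite and nonempty, and may have self-loops. "Satisfiable" always refers to such structures.

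**Definition 1 (Formula, matrix, term, constraint).** These notions are defined by simultaneous induction. Boolean combinations use $\neg,\wedge,\vee$.

- A *formula* is a Boolean combination of atoms $R(x,\dots,x)$ and constraints, with at most one free variable.
- A *matrix* on distinct variables $z_1,\dots,z_k$ is a Boolean combination of formulas with free variable (if any) among the $z_i$, equalities $z_i=z_j$, and, if $k\ge2$, *full atoms*. A full atom is a relational atom whose set of variables is exactly $\{z_1,\dots,z_k\}$.
- Such a matrix $\beta$ gives the *global term* $\#z_1\cdots z_k[\beta]$. If $k\geq2$, it also gives the *local term* $\#z_2\cdots z_k[\beta]$, with free variable $z_1$. A term denotes the number of tuples of values for its bound variables that satisfy $\beta$.
- A *constraint* is an inequality $\sum_i\lambda_it_i\ge\delta$ or a congruence $\sum_i\lambda_it_i\equiv\delta\pmod M$. Here $\lambda_i\ne0$, $\delta$ and $M\ge1$ are integers. The terms $t_i$ are all global, or all local with the same free variable.

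The matrix of a local term need not mention the free variable. Thus $\#y[A(y)]$ can be read as a local term in $x$, and this is how global counts enter local constraints. Numbers are written in binary, and repeated subformulas are stored once. Quantifiers and the other comparison symbols are abbreviations. For example, $\forall x\,\varphi$ is $\neg(\#x[\neg\varphi]\ge1)$.

**Definition 2 (Guarded term, monotone term, admissible inequality).** A term is *guarded* if $k=1$, or if its matrix has a conjunct that is a full atom of a guard or is $z_1=\dots=z_k$. It is *monotone* if every full atom of a guard lies under an even number of negations in its matrix.

An inequality $\sum_i\lambda_it_i\ge\delta$ is *admissible* if one of the following holds.

- **(A1)** Every term with a negative coefficient is guarded.
- **(A2)** All coefficients are negative, and every term is guarded or monotone.

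**Definition 3 (Polarity, requirement, $\mathsf{MixP}$).** A sentence has positive polarity. Polarity is reversed by a negation, and by passing from an inequality into a term with a negative coefficient. Everything inside a congruence has both polarities.

An inequality $\sum_i\lambda_it_i\ge\delta$ of positive polarity is a *requirement* of the sentence. If it has negative polarity, then its negation $\sum_i(-\lambda_i)t_i\ge1-\delta$ is a requirement. A sentence belongs to $\mathsf{MixP}$ if all its requirements are admissible.

If every binary symbol is a guard, then all terms in a $\mathsf{GandLP}^2$ sentence are guarded, and (A1) applies. Loop-freeness is expressible. If no symbol is a guard, then all terms are monotone, so every inequality with one term is admissible. Such inequalities and congruences express the quantifiers of $\mathsf C^2_{\mathrm{up}}$. Hence $\mathsf{MixP}$ contains both logics.

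The two kinds of symbols can interact. Let $E$ and $H$ be guards, and let $S$ be a non-guard. One sentence can say that $S$ is a tournament containing $E$, that all out-degrees of $S$ are even, and that

$$\forall x\,\big(\#y[E(x,y)]\le\#yz[H(x,y,z)]+\#y[A(y)]\big)\ \wedge\ \#xyz[H(x,y,z)]\le\#xy[S(x,y)].$$

In contrast, $\forall x\forall y\,E(x,y)$ and $\forall x\,(\#y[E(x,y)]\ge\#y[A(y)])$ are not in $\mathsf{MixP}$.

**Theorem 4 (Main theorem).** Satisfiability of $\mathsf{MixP}$ is 2NEXP-complete. Every satisfiable sentence of size $s$ has a model with at most $2^{2^{2^{\mathrm{poly}(s)}}}$ elements.

**The boundary of decidability.** A *format* is a finite list of nonzero coefficients, each tagged *guarded*, *monotone* or *arbitrary*. An *instance* is an inequality $\sum_i\lambda_i\#y[\beta_i(x,y)]\ge\delta$ with these coefficients, quantifier-free matrices, and terms of the tagged kinds. The format is *admissible* if its signs and tags satisfy (A1) or (A2).

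**Theorem 5 (Classification of formats).** Fix a format, and let all binary symbols be guards. Consider the sentences $\Psi\wedge\bigwedge_j\forall x\,(A_j(x)\to\psi_j(x))$, where $\Psi$ is in $\mathsf{GandLP}^2$, the $A_j$ are unary symbols, and the $\psi_j$ are instances of the format. Their satisfiability is decidable if and only if the format is admissible.

**GNN analysis.** We use the model of [6, 8]. The input is a finite loop-free directed graph with initial features in $\{0,1\}$. Each layer has its own rational weights, and computes

$$\xi^{\ell}(v)=f\Big(C\xi^{\ell-1}(v)+A_{\rm out}\sum_{v\to u}\xi^{\ell-1}(u)+A_{\rm in}\sum_{u\to v}\xi^{\ell-1}(u)+R\sum_{u}\xi^{\ell-1}(u)+b\Big),$$

where $f(t)=\min(1,\max(0,t))$ is applied coordinatewise. A *neuron* is a coordinate of a layer. The network is *satisfiable* if its output neuron has value at least $1/2$ at some vertex of some graph.

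**Definition 6 (One-sided GNN).** A neuron is *mixing* if its row of $R$ is nonzero and its row of $A_{\rm out}$ or $A_{\rm in}$ is nonzero. The output neuron has sign $+1$. If a neuron of sign $\sigma$ reads another neuron with weight $w\neq0$, in any of the four matrices, then the latter has sign $\sigma\operatorname{sgn}(w)$. A neuron may have both signs. The network is *one-sided* if $\sigma w\ge0$ whenever a mixing neuron has sign $\sigma$ and $w$ is an entry of its row of $R$.

The non-mixing networks of [6] have no mixing neurons, so they are one-sided.

**Corollary 7.** Satisfiability is decidable for one-sided GNNs with truncated ReLU activations.

Sections 3 and 4 prove the upper bounds in Theorem 4. The lower bound, Theorem 5 and Corollary 7 are proved in Appendices B, C and D.

## 3 High-level proof outline

We first replace the sentence by a combinatorial problem. Because atoms are full, each small set of elements contributes to the counts independently of the other sets, once the unary information is fixed. We record only these contributions.

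**Definition 8 (Weight system).** A *weight system* consists of the following data.

- A finite set of *colors* and a *rank* $r\ge2$.
- A dimension $m$. Each coordinate $j$ is either an *inequality coordinate* or a *congruence coordinate* with a modulus $M_j\ge 1$.
- A *target* $b_\pi\in\mathbb Z^m$ for each color $\pi$, and one more target $b_*$.
- A finite set of *patterns* $(\pi_1,w_1;\dots;\pi_k,w_k;w_*)$, where $1\le k\le r$, the $\pi_i$ are colors, and $w_i,w_*\in\mathbb Z^m$.

The *slack vectors* are the unit vectors $e_j$ for inequality coordinates and the vectors $\pm M_je_j$ for congruence coordinates. We write $\mathbb S$ for the monoid they generate. A *role* is a pair $(h,i)$ of a pattern and one of its positions $1\le i\le k$. The *size* of the system is the maximum of $r$, $m$, the number of colors, the number of patterns, and the bit lengths of its numbers.

**Definition 9 (Edge, assignment, realization).** Let $V$ be a finite nonempty set of colored vertices. An *edge* is any nonempty subset of $V$ with at most $r$ elements. The *shape* of an edge or a pattern is its multiset of colors.

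An *assignment* gives every edge an enumeration $(v_1,\dots,v_k)$ and a pattern whose colors are those of $v_1,\dots,v_k$. The edge *pays* $w_i$ to $v_i$, and pays $w_*$ to an extra account $*$. The *income* of a vertex, or of $*$, is the total paid to it.

An assignment is a *realization* if income minus target lies in $\mathbb S$ for every vertex and for $*$. A *partial realization* is defined in the same way, except that some edges may be *vacant*: they have no pattern and pay nothing.

Admissibility is used only through the following property.

**Definition 10 (Harmless, wide, roomy).** A pattern is *harmless* if all its vectors are non-negative in all inequality coordinates. An edge is *$T_0$-wide* if at least two of its vertices lie in color classes with more than $T_0$ elements. A system is *$T_0$-roomy*, where $T_0\ge r$, if in every realization each $T_0$-wide edge has the shape of some harmless pattern.

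**Lemma 11 (Normal form).** From a $\mathsf{MixP}$ sentence $\Phi$ of size $s$ one can compute, in doubly exponential time, a number $T_0\le2^{\mathrm{poly}(s)}$ and a list of $T_0$-roomy weight systems of size at most $2^{\mathrm{poly}(s)}$ with the following property. For every $n$, $\Phi$ has a model with $n$ elements if and only if some system in the list has a realization with $n$ vertices.

The proof is in Appendix A. The rest of the argument has three components. The first shrinks a realization, at the price of leaving wide edges vacant.

**Theorem 12 (Shrinking).** Let $\mathcal A$ be a realization of a system of size $N$, and let $T_0\ge r$. There is a partial realization with at most $T_0^{2^{\mathrm{poly}(N)}}$ vertices in which every vacant edge has the shape of a $T_0$-wide edge of $\mathcal A$.

The second fills the vacant edges with harmless patterns. These cannot violate an inequality, but they must be placed carefully to preserve the congruences.

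**Theorem 13 (Small realizations).** If a $T_0$-roomy system of size $N$ has a realization, then it has one with at most $T_0^{2^{\mathrm{poly}(N)}}$ vertices.

The resulting realization is still too large to guess. The third component gives it a short description.

**Theorem 14 (Certificates).** Given a system of size $N$ and a number $S$ in binary, the existence of a realization with at most $S$ vertices can be decided in nondeterministic time $2^{\mathrm{poly}(N)}\cdot\mathrm{poly}(\log S)$.

## 4 Proof of the upper bounds in Theorem 4

We use the Steinitz lemma in the following form [13]. Vectors in $\mathbb R^d$ of norm at most $\Delta$ that sum to zero can be ordered so that every partial sum has norm at most $d\Delta$. We apply it with the maximum norm.

**Lemma 15 (Zero-sum partition).** A finite family of vectors in $\mathbb Z^d$ of norm at most $\Delta$ and with sum zero can be partitioned into zero-sum subfamilies with at most $(2d\Delta+1)^d$ members each.

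*Proof.* Suppose the family has $n>(2d\Delta+1)^d$ members, and order it by the Steinitz lemma. Two of the partial sums of lengths $0,\dots,n-1$ coincide. So the family splits into two nonempty zero-sum subfamilies, and we apply induction. ∎

### 4.1 Kings, peasants, and pieces

Sections 4.1–4.4 prove Theorem 12. Fix $\mathcal A$ and a threshold $T\ge T_0$, to be chosen in Section 4.2.

A color is *large* if its class has more than $T$ elements. Vertices of large colors are *peasants*, and the others are *kings*. We also treat $*$ as a king, forming a class of its own. In every nonempty class $\kappa$ of kings we fix a representative $u_\kappa$.

A quantity is *bounded* if it is at most $T^{\mathrm{poly}(N)}$, for a polynomial independent of the system, of $\mathcal A$ and of $T$. Since $T\ge2$, all weights, targets and moduli are bounded. So are the number of kings and the number of sets of at most $r$ kings. When Lemma 15 is applied to vectors of bounded norm in dimension $\mathrm{poly}(N)$, the subfamilies have bounded size.

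An edge is *royal* if it contains no peasant, and *private to $p$* if $p$ is its only peasant. An edge with at least two peasants is a *link*.

For every vertex and for $*$, fix an expression of income minus target as a sum of slack vectors. For a peasant $p$, the following vectors then sum to zero:

- the *head*, which is the total paid to $p$ by its private edges, minus the target of $p$;
- one *socket* for each link containing $p$, which is the vector that the link pays to $p$, labelled with the role of $p$ in the link;
- the negatives of the slack vectors of $p$.

All these vectors have bounded norm. Partition them by Lemma 15. The subfamily containing the head is the *body* of $p$, and the others are its *limbs*. They inherit the color of $p$. Each has at most $B$ sockets, for a bounded number $B$.

**Definition 16 (Pieces).** We cut $\mathcal A$ into the following *pieces*. Each piece $I$ pays a vector $\mathrm{pay}(I,u)$ to each king $u$.

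- Every body is a piece. It carries the private edges of its peasant, and pays what they pay.
- Every limb is a piece, and pays nothing.
- Every link is a piece, with its usual payments to kings. It retains its pattern and its kings, while its peasant positions are left open.
- Every slack vector of a king is a piece. It pays the negative of that vector to that king, and nothing to the others.
- The *court* is a single piece carrying all royal edges. It pays each king what these edges pay, minus the king's target.

All payments have bounded norm, and the pieces together pay zero to every king. We extend $\mathrm{pay}$ additively to multisets of pieces.

Such a multiset is *balanced* if, for every pattern $h$ of a link and every position $i$ of $h$ with a large color, it has as many sockets labelled $(h,i)$ as links with pattern $h$. The family of all pieces is balanced.

### 4.2 The kernel and the villages

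The *signature* of a piece $I$ is the integer vector consisting of:

1. for each role $(h,i)$ as above, the number of sockets of $I$ with this label, minus one if $I$ is a link with pattern $h$;
2. for each king class $\kappa$, the vector $\sum_{u\in\kappa}\mathrm{pay}(I,u)$;
3. for each king class $\kappa$, the vector $\mathrm{pay}(I,u_\kappa)$.

Signatures have dimension $\mathrm{poly}(N)$, regardless of the number of kings. They have bounded norm and sum to zero. By Lemma 15, the pieces can be partitioned into blocks of total signature zero with at most $T^a$ pieces each. Here $a=\mathrm{poly}(N)\geq 2$ does not depend on $T$.

The block $Z_0$ containing the court is the *kernel*. The other blocks are *villages*. Every block is balanced, pays zero in total to each king class, and pays zero to each representative.

We now choose $T$. Put $T_j=T_0^{a^j}$. One of the $N+1$ intervals $(T_j,T_{j+1}]$, for $0\le j\le N$, contains the size of no color class. Let $T=T_j$ for such a $j$. Every bounded quantity is then at most $T_0^{2^{\mathrm{poly}(N)}}$.

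If there are no peasants, then $\mathcal A$ has bounded size and we are done. Otherwise, each large color has more than $T^a$ bodies. These do not all fit into the kernel, so **every large color has a body in some village**.

A pattern of a link is *common* if some village contains a link with that pattern, and *rare* otherwise. Villages are balanced, so all links and all sockets with rare patterns lie in the kernel.

### 4.3 Repairing the kings

Let $g$ be a permutation of the kings that preserves their classes. For a piece $I$ other than the court, let $gI$ be a copy of $I$ with its kings renamed by $g$. Thus $\mathrm{pay}(gI,gu)=\mathrm{pay}(I,u)$, while colors, sockets and patterns are unchanged. If $I$ lies in a village, we call $gI$ a *village copy*.

Choose a cyclic order on each king class. Let $\Gamma$ be the group of permutations that rotate each class, so that $|\Gamma|\le T^N$. For a village $Z$ and any $g$ as above, define the multiset

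$$O(gZ)=\sum_{c\in\Gamma}cgZ.$$

It is balanced and has bounded size. To a king $u\in\kappa$ it pays

$$\frac{|\Gamma|}{|\kappa|}\sum_{u'\in\kappa}\mathrm{pay}(Z,u')=0.\tag{1}$$

**Lemma 17 (Pumping).** There is a balanced multiset $\Omega_1$ of village copies, of bounded size, that pays zero to every king and contains a body of every large color and a link of every common pattern.

*Proof.* For each large color and each common pattern, choose a village $Z$ witnessing it. Take the sum of the multisets $O(Z)$. ∎

**Lemma 18 (Repair).** There is a balanced multiset $\Omega_0$ of bounded size, consisting of $Z_0$ and village copies, that pays zero to every king.

*Proof.* Put $\varepsilon(u)=\mathrm{pay}(Z_0,u)$. These vectors have bounded norm, and for every class $\kappa$,

$$\varepsilon(u_\kappa)=0,\qquad\sum_{u\in\kappa}\varepsilon(u)=0.\tag{2}$$

Fix $u\in\kappa\setminus\{u_\kappa\}$, and put $\Delta_u(I)=\mathrm{pay}(I,u)-\mathrm{pay}(I,u_\kappa)$. The pieces together pay zero to both $u$ and $u_\kappa$. Hence

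$$\varepsilon(u)+\sum_{I\notin Z_0}\Delta_u(I)=0.$$

Apply Lemma 15 to this sum, and take the subfamily containing $\varepsilon(u)$. This gives a set $J_u$ of village pieces, of bounded size, with $\sum_{I\in J_u}\Delta_u(I)=-\varepsilon(u)$.

Let $\tau$ be the transposition of $u$ and $u_\kappa$. For $I\in J_u$, lying in the village $Z$, take $O(\tau Z)$ and replace one occurrence of $\tau I$ by $I$. The result is balanced. By (1), it pays $\Delta_u(I)$ to $u$, pays $-\Delta_u(I)$ to $u_\kappa$, and pays zero to every other king.

Let $\Omega_0$ be the sum of $Z_0$ and these multisets, over all non-representative kings $u$ and all $I\in J_u$. Its size is bounded. Each such $u$ receives $\varepsilon(u)-\varepsilon(u)=0$. The representative $u_\kappa$ receives $\sum_{u\in\kappa}\varepsilon(u)$, which is zero by (2). ∎

### 4.4 From pieces to a partial realization

Put

$$D=B(|\Omega_1|+1),\qquad L=|\Omega_0|+(rD)^2+1.$$

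Let $\Omega$ consist of $\Omega_0$ and $L$ copies of $\Omega_1$. It is balanced, has bounded size, and pays zero to every king. We assemble its pieces as follows.

**Vertices.** Keep the kings and the royal edges. For each body in $\Omega$, create a peasant of its color, with the private edges that the body carries. Every edge with at most one peasant now has exactly one pattern.

**Limbs.** Attach every limb to a new peasant of the same color. A limb from a copy of $\Omega_1$ goes to a peasant from that copy. The limbs of $\Omega_0$ go to peasants from pairwise different copies of $\Omega_1$. Each peasant now carries at most $D$ sockets, and at most one piece of $Z_0$.

**Links.** Since $\Omega$ is balanced, the open positions of links can be matched bijectively with sockets of the same role. Such a matching places a peasant in each open position. We need a matching in which no link repeats a peasant and no two links have the same vertex set.

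Match the rare links with the sockets they had in $\mathcal A$, all of which lie in $Z_0$. Map each new peasant carrying a piece of $Z_0$ to the peasant of $\mathcal A$ from which that piece came, and map each king to itself. This map sends every rare link to its original enumeration. Hence rare links repeat no peasant, and distinct rare links have distinct vertex sets.

Extend the matching to the common links so as to minimize, in lexicographic order:

1. the number of pairs of positions in a single link that hold the same peasant;
2. the number of pairs of links, at least one of them common, with the same set of peasants.

**Claim 19.** Both numbers are zero.

*Proof.* Let $e$ be a common link. At most $rD$ links share a peasant with $e$, and at most $(rD)^2$ links share a peasant with one of those. At least $L>(rD)^2$ links have the pattern of $e$. So there is a link $f$ with this pattern such that no link shares a peasant with both $e$ and $f$. In particular, $e$ and $f$ have no peasant in common. We may swap their sockets at any peasant position.

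If $e$ repeats a peasant, swap at one of the positions holding it. Each of the two links receives a peasant that it did not contain, so the first number decreases. By minimality, the first number is zero.

Now suppose that $e$ has the same set of peasants as another link, and swap at any peasant position. This creates no repetition. Links have at least two peasants, so each of the two modified links contains a former peasant of $e$ and a former peasant of $f$. No other link does. The two modified links also differ from each other, because the peasant moved into $e$ has left $f$. So the second number decreases, a contradiction. ∎

*Proof of Theorem 12.* By Claim 19, the links occupy distinct edges. Leave all remaining edges vacant.

The vectors in each body and each limb sum to zero. Hence the income of each new peasant, minus its target, is a sum of slack vectors. The same holds for each king, including $*$, because $\Omega$ pays zero to it. So we have a partial realization of bounded size.

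A vacant edge contains at least two peasants. The kings are those of $\mathcal A$, and each large color has more than $T_0\ge r$ vertices in $\mathcal A$. So a vacant edge has the shape of a $T_0$-wide edge of $\mathcal A$. ∎

### 4.5 Filling the vacant edges

A harmless pattern may pay different amounts to two positions of the same color, as an arc of a tournament does. We therefore arrange that each vertex takes each position of the pattern a number of times divisible by all the moduli.

*Proof of Theorem 13.* Let $\mathcal A$ be a realization. Discard the colors it does not use, and the patterns that mention them. Let $Q$ be the product of the moduli, and put $q=r!\,Q$.

**Step 1: adding counters.** For each shape $\mu$ of a pattern, add a congruence coordinate with modulus $r!\,q$. In this coordinate, a pattern of shape $\mu$ pays $1$ to each of its positions and to $*$. Other patterns pay $0$.

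In $\mathcal A$, the income of a vertex in this coordinate is the number of edges of shape $\mu$ containing it, which depends only on its color. Take the residues of the incomes in $\mathcal A$ as the new targets. Then $\mathcal A$ realizes the extended system, whose size is $\mathrm{poly}(N)$. Apply Theorem 12 to it, obtaining a partial realization $\mathcal B$.

**Step 2: counting vacant edges.** Singletons are not vacant. So the counters at $*$ for singleton shapes show that each color class has the same size modulo $r!\,q$ in $\mathcal A$ and in $\mathcal B$.

Write $n_\pi$ for the class sizes and $\mu(\pi)$ for the multiplicity of $\pi$ in $\mu$. The number of edges of shape $\mu$ is $\prod_\pi\binom{n_\pi}{\mu(\pi)}$. For the number containing a given vertex of a color $\pi$ in $\mu$, replace the factor of $\pi$ by $\binom{n_\pi-1}{\mu(\pi)-1}$. For $j\le r$, the residue of $\binom nj$ modulo $q$ depends only on $n$ modulo $r!\,q$. So these numbers agree modulo $q$ in $\mathcal A$ and $\mathcal B$.

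By the new coordinates, the corresponding numbers of non-vacant edges of $\mathcal B$ have the same residues. Hence $q$ divides the number of vacant edges of shape $\mu$, and also the number of those containing any given vertex.

**Step 3: filling.** Let $\mu$ be the shape of a vacant edge. By roominess there is a harmless pattern $h$ of shape $\mu$, so Step 2 applies to $\mu$. We give the pattern $h$ to all vacant edges of this shape. It remains to enumerate them.

Let $\pi$ occur $j\ge1$ times in $\mu$. Consider the bipartite incidence graph between these edges and the vertices of color $\pi$. Each edge has degree $j$, and each vertex has degree divisible by $jQ$. Split every vertex into copies of degree $j$. By König's theorem, the resulting $j$-regular bipartite graph is a disjoint union of $j$ perfect matchings. Use one matching for each position of color $\pi$ in $h$. Every vertex then takes each of these positions a multiple of $Q$ times.

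Do this for every $\pi$ and $\mu$. The additional income of each vertex, and of $*$, is $Q$ times a sum of vectors from harmless patterns. So it lies in the monoid $\mathbb S$ of the original system, and we have a realization of that system. ∎

### 4.6 Short certificates

The *profile* $d(v)$ of a vertex in an assignment records how often $v$ takes each role. The income of $v$ is a linear function of $d(v)$ with integer coefficients. The *energy* of the assignment is the sum of the squares of all entries of all profiles.

**Lemma 20 (Exchange).** Let $u\ne v$ have the same color, and let $\tau$ be their transposition. By applying $\tau$ to some of the enumerations, each keeping its pattern, one can obtain an assignment in which $d(u)$ and $d(v)$ differ by at most one in each entry. The sum $d(u)+d(v)$ and all other profiles are unchanged.

*Proof.* The edges meeting $\{u,v\}$ fall into orbits under $\tau$. An orbit is either a pair $Y\cup\{u\}$, $Y\cup\{v\}$ with $u,v\notin Y$, or a single edge containing both vertices. In either case it gives one role to $u$ and one to $v$. Applying $\tau$ to the enumerations in an orbit exchanges these two roles, and changes no other profile.

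Form a multigraph whose nodes are the roles, joining the two roles of each orbit. By Euler's theorem, it has an orientation in which in-degree and out-degree differ by at most one at every node. In each orbit, give the tail to $u$ and the head to $v$. ∎

If $d(u)$ and $d(v)$ differ by at least two in some entry, then the exchange lowers the energy.

**Definition 21 (Certificate).** A *certificate* consists of a nonempty set of *groups* $g$, each with a color, a size $n_g\ge1$ and a profile $d_g$. It also specifies a number $e(h;\bar g)\in\mathbb N$ for each pattern $h$ and each tuple $\bar g$ of groups with the colors of $h$. We require the following.

- **(C1)** For each nonempty multiset $\nu$ of at most $r$ groups, the sum of $e(h;\bar g)$ over all $h$ and all $\bar g$ enumerating $\nu$ is $\prod_g\binom{n_g}{\nu(g)}$.
- **(C2)** For each group $g$ and role $(h,i)$, we have $\sum_{\bar g:\,g_i=g}e(h;\bar g)=n_g\,d_g(h,i)$.
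- **(C3)** Income minus target lies in $\mathbb S$ for each profile $d_g$ with its color. The same holds for $*$ when each pattern $h$ is used $\sum_{\bar g}e(h;\bar g)$ times.

**Lemma 22.** Let $Q$ be the product of the moduli. A system of size $N$ has a realization with $n$ vertices if and only if it has a certificate with $\sum_gn_g=n$ and at most $N(2Q)^{N^2}$ groups.

*Proof.* Take a realization with $n$ vertices of minimum energy. Suppose that two vertices of the same color have distinct profiles that are congruent modulo $2Q$. Lemma 20 replaces both profiles by their average. The average satisfies the inequalities by convexity. It satisfies the congruences because it is congruent to both profiles modulo $Q$. The income of $*$ is unchanged. So we obtain a realization of lower energy, a contradiction.

There are at most $N^2$ roles, so each color has at most $(2Q)^{N^2}$ profiles. Group the vertices by color and profile. Let $e(h;\bar g)$ count the edges with pattern $h$ whose enumeration passes through the groups $\bar g$. This is a certificate.

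Conversely, given a certificate, create $n_g$ vertices for each group $g$. By (C1), there is an assignment with the edge counts $e(h;\bar g)$. Choose one of minimum energy. An exchange within a group preserves these counts. So within a group, profiles differ by at most one in each entry. By (C2), their average is the integer vector $d_g$, so they all equal $d_g$. By (C3), the assignment is a realization. ∎

*Proof of Theorem 14.* Guess a certificate as in Lemma 22 with $\sum_gn_g\le S$, and check it. Since $Q\le2^{N^2}$ and $r\le N$, it consists of $2^{\mathrm{poly}(N)}$ numbers, each at most $(S+1)^r$. ∎

### 4.7 Putting it all together

Let $\Phi$ be a $\mathsf{MixP}$ sentence of size $s$. The systems of Lemma 11 have $N,T_0\le2^{\mathrm{poly}(s)}$. By Theorem 13, if $\Phi$ is satisfiable, then one of them has a realization with at most

$$S=2^{2^{2^{\mathrm{poly}(s)}}}$$

vertices. This proves the bound on model size.

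To decide satisfiability, compute the systems, choose one nondeterministically, and apply Theorem 14 with this $S$. Both $2^{\mathrm{poly}(N)}$ and $\log S$ are doubly exponential in $s$. So the problem is in 2NEXP. ∎

## 5 Discussion

Local Presburger quantifiers can be combined with unguarded periodic counting, one-sided mixing and uniform counting of tuples, within 2NEXP. The proof uses admissibility only to show that wide edges can be given harmless patterns. So Theorems 13 and 14 apply to any formalism that translates into roomy weight systems.

Theorem 5 classifies formats, and does not exclude decidable extensions of other kinds. A natural candidate is a built-in equivalence relation with Presburger constraints on each class. Our argument does not cover it, since transitivity makes different edges depend on each other.

All our results concern finite structures. The lower bound uses a term with three variables, so for the two-variable fragments we claim only the upper bounds.

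## References

1. F. Baader, B. Bednarczyk, S. Rudolph. Satisfiability and query answering in description logics with global and local cardinality constraints. ECAI 2020. arXiv:2002.06072.
2. A. Bahmanian. Detachments of hypergraphs I: the Berge–Johnson problem. arXiv:1710.05804.
3. Zs. Baranyai. On the factorization of the complete uniform hypergraph. In *Infinite and Finite Sets*, North-Holland, 1975.
4. B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. FSTTCS 2021. arXiv:2106.15250.
5. M. Benedikt, E. Kostylev, T. Tan. Two variable logic with ultimately periodic counting. ICALP 2020.
6. M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.
7. M. Benedikt, C.-H. Lu, T. Tan. Analysis of logics with arithmetic. arXiv:2508.03574.
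8. M. Benedikt, C.-H. Lu, T. Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151.
9. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
10. D. Cantone. Prequadratic Diophantine satisfiability is NEXPTIME-complete. arXiv:2612.34346, 2026.
11. F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA 2018.
12. R. Givan, D. McAllester, C. Witty, D. Kozen. Tarskian set constraints. *Information and Computation* 174, 2002.
13. V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 1980.
14. L. Hella, A. Kuusisto. One-dimensional fragment of first-order logic. arXiv:1404.4004.
15. E. Kieroński, A. Kuusisto. Complexity and expressivity of uniform one-dimensional fragment with equality. MFCS 2014. arXiv:1409.0731.
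16. I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information* 14, 2005.

## A Proof of Lemma 11: normal form

**Step 1: removing nesting.** For each constraint $\psi$ in $\Phi$, introduce a symbol $U_\psi$. It is a unary predicate if $\psi$ is local, and a propositional letter if $\psi$ is global. Obtain $\psi^\circ$ from $\psi$ by replacing the maximal constraints inside its matrices by their symbols. Obtain $\Phi^\circ$ by replacing the maximal constraints of $\Phi$. We impose $\Phi^\circ$ and the following conditions, universally quantified in the local case:

- $U_\psi\to\psi^\circ$ for each inequality of positive polarity;
- $\neg U_\psi\to\neg\psi^\circ$ for each inequality of negative polarity;
- $U_\psi\leftrightarrow\psi^\circ$ for each congruence.

A model of $\Phi$ satisfies these conditions when each $U_\psi$ is interpreted as $\psi$. Conversely, suppose they hold. By induction on nesting depth, $U_\psi$ implies $\psi$ if $\psi$ has positive polarity, and $\psi$ implies $U_\psi$ if $\psi$ has negative polarity. For an inequality, the induction step is the monotonicity recorded by polarity. For a congruence, all inner constraints have both polarities, so $\psi^\circ$ and $\psi$ agree. It follows that $\Phi$ holds.

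The conclusions of the implications are the requirements of $\Phi$ with inner constraints replaced. They are still admissible, and we still call them requirements.

**Step 2: the weight systems.** A *state* gives truth values to the letters so that $\Phi^\circ$ holds. It also fixes, for each global congruence, a residue of its left side consistent with its letter. We build one system for each state.

A *color* gives truth values to all atoms $R(x,\dots,x)$, including the $U_\psi(x)$. It also fixes, for each local congruence, a residue of its left side consistent with its predicate. The rank $r$ is the largest number of variables of a matrix, or $2$ if that is larger.

There is an inequality coordinate for each requirement, and a congruence coordinate for each congruence. A local coordinate is *active* at a vertex if it is a congruence, or if the vertex's color satisfies the premise of the implication. A global coordinate is active at $*$ under the same condition on the state. The target of an active coordinate is the right side of the requirement, or the chosen residue. In all other cases, targets and payments are zero.

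A *table* on a set $X$ with $|X|\ge2$ is a set of facts $R(\bar a)$ in which the set of entries of $\bar a$ is exactly $X$. For a singleton, the color plays this part. Since atoms are full, the truth of a matrix at a tuple with set of entries $X$ depends only on the state, the colors in $X$ and the table of $X$.

Every enumerated colored set $X$ of at most $r$ elements, with a table, defines a pattern as follows. In an active coordinate with left side $\sum_i\lambda_it_i$, it pays $\sum_i\lambda_in_i$ to $v\in X$. Here $n_i$ counts the tuples that have set of entries $X$, begin with $v$, and satisfy the matrix of $t_i$. The payment to $*$ is defined in the same way, without the condition on the first entry. The system has exactly the patterns that arise like this.

In an active coordinate, the income is the value of the left side. Tables of distinct sets can be chosen independently, and facts with more than $r$ distinct entries are irrelevant. Hence the conditions of Step 1 have a model on a set $V$ exactly when one of the systems has a realization on $V$.

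The rank, the dimension and all bit lengths are polynomial in $s$, and there are $2^{\mathrm{poly}(s)}$ colors and states. So there are $2^{\mathrm{poly}(s)}$ patterns. They can be found by enumerating the doubly exponentially many tables.

**Step 3: roominess.** Let $c$ be one plus the sum of the absolute values of the right sides of all requirements. Put $T_0=8cr+2r$. Consider a realization, and choose tables that induce its patterns.

Call an edge *charged* if it contributes a tuple to a term of an active requirement of type (A2), at one of its vertices or at $*$. These requirements hold, and all their coefficients are negative. So each vertex, and also $*$, is responsible for at most $c$ charged edges.

Let $X$ be a $T_0$-wide edge of shape $\mu$, and let $n$ be the largest size of a color class meeting $X$. At most $c(rn+1)\le2crn$ edges of shape $\mu$ are charged.

Choose distinct $u,v\in X$ such that the class of $u$ has size $n$ and the class of $v$ has more than $T_0$ elements. Replacing $u$ and $v$ by vertices of the same colors gives at least

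$$\frac{(n-r)(T_0-r)}2>2crn$$

edges of shape $\mu$. So some edge $X'$ of this shape is not charged.

Delete all facts about guards from the table of $X'$. A tuple with set of entries $X'$ is not constant, and now satisfies no full atom of a guard. So no guarded term counts it. A monotone term counts it only if it did before the deletion. The new table therefore pays a non-negative amount in every coordinate of type (A1), and zero in every coordinate of type (A2). Its pattern is harmless and has shape $\mu$. ∎

## B The lower bound in Theorem 4

A *prequadratic system* consists of linear inequalities with integer coefficients in binary, and inequalities $x_k\le x_ix_j$. Its solvability over $\mathbb N$ is NEXP-complete under polynomial-time many-one reductions [10, Theorem 2]. Using slack variables and repeated doubling, we may assume that every constraint has one of the forms

$$x_i=1,\qquad x_i+x_j=x_k,\qquad x_k\le x_ix_j.$$

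Let $\mathcal L$ be in 2NEXP. By padding, some deterministic exponential-time machine maps each word $w$ to such a system, solvable exactly when $w\in\mathcal L$. We may take the indices to be all strings of $n=\mathrm{poly}(|w|)$ bits. We may also assume that the final tape has one cell for each triple $(i,j,k)$, at position $ijk$, recording which of the three constraints are present.

The standard encoding of exponential grids in two-variable logic [9] gives a sentence of polynomial size that describes the computation on $w$. It uses only unary predicates and equality. It says that there is exactly one *cell* element for each pair of a time and a tape position, both coded in binary by unary predicates, and that the labels of the cells follow the computation. It mentions no guards, so it is in $\mathsf{MixP}$. In particular, each triple $(i,j,k)$ has exactly one *address* element, which carries its bits and its three flags.

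Elements that are not cells are *units*. Each unit carries an $n$-bit index, and $x_i$ is represented by the number of units with index $i$. For $\ell=1,2,3$, let $\beta_\ell(x,y)$ say that $x$ is an address and $y$ is a unit whose index is the $\ell$-th component of $x$. This is a Boolean combination of unary atoms.

Take binary guards $G_\ell$. Require that $G_\ell(x,y)$ implies $\beta_\ell(x,y)$, and that every unit has exactly $2^{2n}$ predecessors under $G_\ell$. These conditions use only guarded terms, and they force $G_\ell$ to coincide with $\beta_\ell$. So at the address $(i,j,k)$, the guarded terms $d_\ell(x)=\#y[G_\ell(x,y)]$ have the values $x_i,x_j,x_k$. According to its flags, require each address to satisfy

$$d_1(x)=1,\qquad d_1(x)+d_2(x)=d_3(x),\qquad \#yz[\beta_1(x,y)\wedge\beta_2(x,z)]-d_3(x)\ge0.$$

The last inequality occurs positively and satisfies (A1). The resulting $\mathsf{MixP}$ sentence is computable in polynomial time, and is satisfiable exactly when $w\in\mathcal L$. ∎

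## C Proof of Theorem 5: classification of formats

If the format is admissible, the sentences are in $\mathsf{MixP}$, and Theorem 4 applies. Suppose it is not. Then some negative coefficient $-\lambda'$ has a tag other than "guarded". Moreover, either some coefficient is positive, or all are negative and some tag is "arbitrary".

We first express that $x$ is $E$-related to every element of a set $P$. Take $\delta=0$. In every position not specified below, use $\#y[E(x,y)\wedge P(y)\wedge\neg P(y)]$. This term is guarded, monotone and always zero.

- If some coefficient $\lambda$ is positive, use the instance
$$\lambda\,\#y[E(x,y)\wedge P(y)]-\lambda'\,\#y[P'(y)]\ge0,$$
and add the global constraint $\lambda|P|=\lambda'|P'|$ to $\Psi$. The first term is guarded and monotone, and the second is monotone, so they fit the tags.
- Otherwise, put $\#y[P(y)\wedge\neg E(x,y)]$ in a position tagged "arbitrary".

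We now encode Hilbert's tenth problem, as in [1, 4]. Solvability over $\mathbb N$ is undecidable for systems of equations $u=1$, $u+v=w$ and $uv=w$, with distinct unknowns in each equation. Represent the unknowns by the sizes of disjoint sets $A_u$. The linear equations become global constraints.

For each equation $uv=w$, take fresh symbols $E,F,P,P'$. Require every element of $A_u$ to satisfy the instance above. In $\Psi$, require that:

- $A_v\subseteq P$;
- every element of $A_u$ has as many $F$-successors in $A_w$ as $E$-successors in $A_v$;
- every element of $A_w$ has exactly one $F$-predecessor in $A_u$.

These conditions force $|A_w|=|A_u|\,|A_v|$.

Conversely, a solution gives a model. Add enough further elements to choose each $P\supseteq A_v$ disjoint from $A_u$ and of size divisible by $\lambda'$, and to choose $P'$ of the required size. Put $E=A_u\times P$, and let $F$ distribute $A_w$ evenly over $A_u$. This model is loop-free, so the result holds with or without self-loops. ∎

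## D Proof of Corollary 7: one-sided GNNs

By induction on layers, we can compute integers $q_\ell$ such that all features in layer $\ell$ are multiples of $1/q_\ell$. We take $q_0=1$ and make the other $q_\ell$ even. For each neuron $\nu$ of layer $\ell$ and each $1\le j\le q_\ell$, we build a formula $\varphi_{\nu,j}(x)$ saying that the value of $\nu$ at $x$ is at least $j/q_\ell$. The value of $\nu$ is then $1/q_\ell$ times the number of these formulas that hold. In layer $0$ they are atoms.

For $\ell>0$, the value is at least $j/q_\ell$ exactly when the argument of $f$ is. This argument is a rational affine combination of terms

$$\#y[x=y\wedge\varphi(y)],\quad\#y[E(x,y)\wedge\varphi(y)],\quad\#y[E(y,x)\wedge\varphi(y)],\quad\#y[\varphi(y)],$$

where $\varphi$ ranges over the formulas for layer $\ell-1$. The coefficients have the signs of the corresponding weights. We declare $E$ a guard, so the first three kinds of terms are guarded.

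If $\nu$ is mixing or has no readout, let $\varphi_{\nu,j}$ be the resulting inequality, with denominators cleared. Otherwise, the argument of $f$ has the form $t(x)+g$. Here $t(x)$ uses only terms of the first kind, and takes values in a computable finite set $F$. The part $g$ is an affine combination of global terms in one variable. In this case put

$$\varphi_{\nu,j}(x)=\bigvee_{a\in F}\big(t(x)\ge a\ \wedge\ g\ge j/q_\ell-a\big),$$

again clearing denominators. All terms in these inequalities are guarded.

Let $o$ be the output neuron, in the last layer $L$. The network is satisfiable exactly when

$$\exists x\,\varphi_{o,q_L/2}(x)\ \wedge\ \forall x\,\neg E(x,x)$$

is satisfiable. Every polarity of $\varphi_{\nu,j}$ in this sentence is a sign of $\nu$. Unguarded terms occur only in the inequalities of mixing neurons. Since the network is one-sided, these terms have positive coefficients in every requirement. So all requirements satisfy (A1), and Theorem 4 applies. ∎
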